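# THE MINIMAX EXPONENT FOR DISTRIBUTION FUNCTIONS AND QUANTILES WITH MISSING DATA AND SMOOTH REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

*Abstract.* A response is missing at random given a covariate in $[0,1]^d$, and the response probability is bounded away from zero. We assume that the conditional densities of the response are bounded and that its conditional quantiles are Hölder smooth of order $\beta>1$ in the covariate. The covariate law is arbitrary. We prove that the minimax rate for the distribution function, at a point or in Kolmogorov distance, is
$$N^{-\min\{1/2,\ \beta/(\beta+d-1)\}+o(1)}.$$
The same rate holds for a quantile near which the marginal density is bounded below. For $\beta>d-1$ a weighted empirical distribution function is asymptotically normal and efficient. For $\beta<d-1$ no estimator is uniformly root-$N$ consistent, although $\beta>d/2$ suffices for the mean of a bounded response. The matching lower bound uses discrete covariates and a multiscale random tilting of the quantile surfaces. Further lower bounds, not claimed to be sharp, cover smooth response probabilities and covariates with a bounded density.

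*Key words and phrases:* Balancing weights, incomplete data, minimax lower bound, missing-at-random, quantile regression, semiparametric efficiency.

## 1. Introduction

Let
$$(X_j,Y_j,\delta_j),\quad j=1,\ldots,N,\tag{1.1}$$
be i.i.d., where $X_j\in[0,1]^d$ is always recorded and $Y_j$ is recorded only if $\delta_j=1$. We wish to estimate $G(y)=P(Y\le y)$ and its quantiles $\xi_q$ when $Y$ is missing at random (MAR).

Following the work of Cheng (1994) on the mean, Cheng and Chu (1996) imputed a kernel estimate of the conditional distribution function $G(y|x)$ and derived asymptotic normality. Their limiting variance is the semiparametric efficiency bound (Hahn (1998), Firpo (2007)). For vector covariates they required a number of derivatives of $x\mapsto G(y|x)$ that grows with $d$.

Under assumptions of that type, $G(y)$ is simply the mean of a binary response, and the smoothness needed is well understood. Suppose that the response probability and the regression function have Hölder orders $\alpha$ and $\beta$. Root-$N$ estimation requires $\alpha+\beta\ge d/2$ (Robins, Tchetgen Tchetgen, Li and van der Vaart (2009)), and efficient estimation is possible when the inequality is strict (Liu, Mukherjee, Newey and Robins (2017)). Zhang, Liu and Zhang (2026) extended the higher-order methods to quantiles, again with smoothness in $x$ at each fixed $y$.

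Smoothness at fixed $y$, however, restricts the error distribution. In the model $Y=\mu(X)+\sigma(X)\varepsilon$, higher derivatives of $G(y|x)$ in $x$ generally require derivatives of the density of $\varepsilon$. The conditional quantiles, on the other hand, are as smooth as $\mu$ and $\sigma$, whatever the law of $\varepsilon$. Smooth conditional quantiles are the basis of nonparametric quantile regression (Chaudhuri (1991)), and fitted conditional quantiles are widely used for imputation and for counterfactual distributions (Chen and Yu (2016), Chernozhukov, Fernández-Val and Melly (2013)). A distribution-free theory should say how smooth these quantiles must be for $G$ to be estimable at the parametric rate.

The goal of this paper is to answer that question. With bounded conditional densities, a response probability bounded below and an arbitrary covariate law, the critical order is $d-1$. For $1<\beta<d-1$ the minimax exponent is
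$$\rho=\frac{\beta}{\beta+d-1}.\tag{1.2}$$
For example, if $d=5$, $\beta=3$ and $Y$ is bounded, the mean can be estimated efficiently, while the best rate for the median is $N^{-3/7+o(1)}$. The optimal exponent is attained by weights that ignore the responses, so no quantile regression step can improve it.

Section 2 gives the upper bounds and asymptotic normality. Section 3 proves the lower bound, which is the main result. Section 4 shows that root-$N$ estimation fails for some $\beta>d/2$ even when $X$ has a density bounded above and below.

Several tools are borrowed. The weights are of the minimax balancing type of Kallus (2020), Hirshberg, Maleki and Zubizarreta (2019) and Hirshberg and Wager (2021). The exponent (1.2) is familiar from sets with smooth boundaries (Dudley (1974), Korostelev and Tsybakov (1993)), and our entropy count is in that tradition. Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999); it was applied to discrete confounders by Zeng, Balakrishnan, Han and Kennedy (2024), and to rough designs by Aronow and Lopatto (2026). We also use the second moment method (Ingster and Suslina (2003)) and decoupling (de la Peña and Giné (1999)).

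The new difficulty is that a perturbed quantile surface is visible at many covariate values through responses other than the level $y$ of interest. The construction of Section 3 is designed to remove this information.

## 2. Estimation of Distribution Function and Quantiles

Assume throughout the MAR condition
$$P(\delta=1|X,Y)=p(X).\tag{2.1}$$
Let $Q(x,u)=\inf\{y:G(y|x)\ge u\}$. For $\beta>0$ and $r=\lceil\beta\rceil-1$, let $|f|_\beta$ be the largest of the sup norms of the partial derivatives of $f$ of orders $1,\ldots,r$ and the $(\beta-r)$-Hölder constants of those of order $r$. Fix $\beta>1$, $0<p_0\le1/4$ and $C_0\ge2$. The model $\mathcal P_\beta$ is defined by the following conditions:

(1) $p(x)\ge p_0$ for all $x\in[0,1]^d$;

(2) for every $x$, $G(\cdot|x)$ has a density bounded by $C_0$;

(3) $|Q(\cdot,u)|_\beta\le C_0$ for every $u\in(0,1)$.

For quantiles, fix $q\in(0,1)$, put $\gamma=\min(q,1-q)$, and fix $0<c_0\le\gamma/4$. Let $\mathcal P_\beta(q)$ be the subclass in which the density of $G$ is at least $c_0$ on $[\xi_q-c_0,\xi_q+c_0]$. The letters $c,C$ denote positive constants that do not depend on $N$, and $P_N$ denotes a sample average.

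Let $\mathcal F$ be the set of all functions $x\mapsto G(y|x)$ that can arise under (2) and (3), with $y\in\mathbb R$. It contains the constant 1. For $W\in\mathbb R^N$ put
$$\Delta(W)=\sup_{f\in\mathcal F}|P_N(W-1)f(X)|,\qquad \|W\|_N^2=P_NW^2 .$$
Call $W$ feasible if it is nonnegative, vanishes where $\delta_j=0$, and has $P_NW=1$. Let $\widehat W$ minimize the strictly convex function $N\Delta(W)^2+\|W\|_N^2$ over feasible $W$, and define
$$\widehat G(y)=N^{-1}\sum_{j=1}^N\widehat W_jI(Y_j\le y).\tag{2.2}$$
If no response is observed, let $\widehat G$ be any fixed distribution function. Put $r_N=N^{-1/2}$ if $\beta>d-1$, and $r_N=N^{-\rho}(\log N)^{3/2}$ otherwise.

**Theorem 2.1.** *For $\beta>1$,*
$$\sup_{\mathcal P_\beta}E\sup_y|\widehat G(y)-G(y)|\le Cr_N .$$
*Moreover, $\widehat G^{-1}(q)-\xi_q=O_P(r_N)$ uniformly over $\mathcal P_\beta(q)$.*

The proof rests on an entropy bound.

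**Lemma 2.1.** *The members of $\mathcal F$ are uniformly Lipschitz. For $\epsilon\le1/2$, $\mathcal F$ is covered by $\exp\{C\epsilon^{-1/\rho}\log(1/\epsilon)\}$ sup-norm balls of radius $\epsilon$.*

**Proof.** By (3) and (2), $G(y|x)\le G(y+C|x-x'|\,|\,x')\le G(y|x')+C|x-x'|$. This is the first claim.

Let $n\ge2$ be an integer. Since $Q(x,u)\le y$ if and only if $u\le G(y|x)$, the function $G(y|x)$ is within $1/n$ of
$$n^{-1}\sum_{k=1}^{n-1}I\{Q(x,k/n)\le y\}.\tag{2.3}$$
Divide $[0,1]^d$ into cubes of side $\ell=1/\lceil n^{1/\beta}\rceil$, and consider one cube, with center $x_0$. The $k$th indicator is constant on this cube unless $|Q(x_0,k/n)-y|\le C\ell$. By (2), at most $C\ell n$ indices $k$ satisfy this inequality.

For each such $k$, take the Taylor polynomial of $Q(\cdot,k/n)-y$ and round its coefficients to multiples of $1/n$. The result $\varpi_k$ belongs to a fixed set of $n^C$ polynomials and has error at most $C/n$ on the cube. Replace the $k$th indicator by $I(\varpi_k\le0)$, which lies between the two indicators $I\{Q(\cdot,k/n)\le y\mp C/n\}$. By (2), these replacements change (2.3) by at most $C/n$.

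The resulting function has at most $n^{C\ell n}$ possible forms on each of $\ell^{-d}$ cubes. Since $\ell^{1-d}n\le Cn^{1/\rho}$, the lemma follows.

We use Dudley's inequality in the following standard form (Wainwright (2019), Chapters 4 and 5). If the functions in a class are bounded by $b$, and the class is covered by $e^{\mathcal E(\epsilon)}$ sup-norm balls of radius $\epsilon$, then for $0\le\eta\le b$,
$$E\sup_f|(P_N-P)f|\le C\eta+CN^{-1/2}\int_\eta^b\{1+\mathcal E(\epsilon)\}^{1/2}d\epsilon .\tag{2.4}$$
For the entropy in Lemma 2.1 this is at most $Cr_N$: take $\eta=0$ if $\rho>1/2$, and $\eta=N^{-\rho}$ otherwise.

**Proof of Theorem 2.1.** Write $\widehat G(y)-G(y)=R_N(y)+S_N(y;\widehat W)+T_N(y)$, where
$$R_N(y)=P_NG(y|X)-G(y),\qquad S_N(y;W)=P_NW\{I(Y\le y)-G(y|X)\},$$
and $|T_N(y)|\le\Delta(\widehat W)$. By (2.4), $E\sup_y|R_N(y)|\le Cr_N$.

Suppose that $W$ depends only on the $(X_j,\delta_j)$. Symmetrization, followed by Doob's inequality with the terms arranged in the order of the $Y_j$, gives
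$$E\Big[\sup_y|S_N(y;W)|\ \Big|\ (X_j,\delta_j)_{j\le N}\Big]\le4N^{-1/2}\|W\|_N.\tag{2.5}$$

Let $a=1/p$ and $W_j^\circ=\delta_ja(X_j)$. The functions $(\delta a-1)f$ have mean zero, so $E\Delta(W^\circ)\le Cr_N$ by (2.4). Except on an event of probability $O(1/N)$, we have $P_NW^\circ\ge1/2$. Then $W^\circ/P_NW^\circ$ is feasible, its squared norm is at most $2/p_0$, and its value of $\Delta$ is at most $\Delta(W^\circ)+|P_NW^\circ-1|\le2\Delta(W^\circ)$. Therefore
$$\Delta(\widehat W)+N^{-1/2}\|\widehat W\|_N\le C\{\Delta(W^\circ)+N^{-1/2}\},$$
which proves the first assertion. The second follows because $|\widehat G^{-1}(q)-\xi_q|\le\sup_y|\widehat G-G|/c_0$ whenever the supremum is below $c_0^2$.

**Theorem 2.2.** *Let $\beta>\max(1,d-1)$ and $P\in\mathcal P_\beta$. Then, uniformly in $y$,*
$$\widehat G(y)-G(y)=P_N\Big[\frac{\delta\{I(Y\le y)-G(y|X)\}}{p(X)}+G(y|X)-G(y)\Big]+o_P(N^{-1/2}).\tag{2.6}$$
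*Hence $N^{1/2}(\widehat G-G)$ converges weakly to a centered Gaussian process with the efficient variance*
$$\sigma^2(y)=E[G(y|X)\{1-G(y|X)\}/p(X)]+\mathrm{Var}\,G(y|X).$$
*If $G'(\xi_q)$ exists and is positive, then $N^{1/2}(\widehat G^{-1}(q)-\xi_q)$ is asymptotically normal with mean 0 and variance $\sigma^2(\xi_q)/G'(\xi_q)^2$.*

**Proof.** Divide $[0,1]^d$ into cubes $D$ of side $1/k$, and discard those of probability zero. Let $\Pi f$ equal $E[f(X)|X\in D]$ on $D$. For $X_j\in D$ put $W_j^*=c_DW_j^\circ$, where
$$c_D=P_NI_D/P_N(W^\circ I_D)=1+O_P(N^{-1/2}).$$
With probability tending to one, $W^*$ is feasible and $P_N(W^*-1)\Pi f=0$ for all $f$. Then
$$P_N(W^*-1)f=P_N(W^\circ-1)(f-\Pi f)+\sum_D(c_D-1)P_N\{W^\circ I_D(f-\Pi f)\}.$$
All the functions averaged on the right have mean zero, and $|f-\Pi f|\le C/k$. The integral in (2.4) converges at zero. Hence the supremum of the first term has expectation at most $\omega_kN^{-1/2}$, where $\omega_k\to0$ as $k\to\infty$. For fixed $k$ the second term is $O_P(1/N)$ uniformly in $f$, and $\|W^*\|_N^2\to Ea(X)$. As $k$ is arbitrary,
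$$N\Delta(\widehat W)^2+\|\widehat W\|_N^2\le Ea(X)+o_P(1).\tag{2.7}$$

Let $\varpi$ be a polynomial. For small $t\ne0$ we have $1/2+t\varpi\in\mathcal F$, as is seen by taking $Y+t\varpi(X)$ uniform on $[0,1]$ and independent of $X$. So (2.7) gives $P_N\widehat W\varpi\to E\varpi(X)$, and then
$$N\Delta(\widehat W)^2+\|\widehat W-\delta\varpi\|_N^2\le E[a-2\varpi+p\varpi^2]+o_P(1)=E[p(a-\varpi)^2]+o_P(1).$$
Polynomials are dense in $L_2$ of the law of $X$. Thus $\Delta(\widehat W)=o_P(N^{-1/2})$ and $\|\widehat W-W^\circ\|_N=o_P(1)$. Applying (2.5) to $\widehat W-W^\circ$ gives (2.6).

By Lemma 2.1 the functions in brackets form a Donsker class. The delta method for the inverse map (van der Vaart and Wellner (1996), Section 3.9) completes the proof.

**Remark 2.1.** If $Y$ is bounded, then $E(Y|x)=\int_0^1Q(x,u)du$ lies in a Hölder ball, whose entropy is $O(\epsilon^{-d/\beta})$. With this ball in place of $\mathcal F$, the same proof gives an efficient estimator of $EY$ for $\beta>d/2$. That threshold is known; see Hirshberg and Wager (2021).

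**Remark 2.2.** The estimator (2.2) depends on $\beta$ and $C_0$. We make no claim about the cost of computing it.

## 3. Minimax Lower Bound

We prove the lower bound in a smaller model, which also allows the response probability to be smooth. For $\alpha\ge0$, let $\mathcal P_{\alpha,\beta}$ consist of the laws in $\mathcal P_\beta(q)$ that satisfy:

(4) $1/4\le p\le3/4$, and $|p|_\alpha\le C_0$ if $\alpha>0$;

(5) each conditional density lies between $1/2$ and $3/2$ on a unit subinterval of $[-1,1]$, and vanishes elsewhere.

**Theorem 3.1.** *Let $\beta>1$, $\alpha\ge0$ and $\rho+\alpha/d<1/2$. Let $\vartheta$ be either $G(0)$ or $\xi_q$. For every $\epsilon>0$,*
$$\liminf_{N\to\infty}\ \inf_{\widehat\vartheta}\ \sup_{P\in\mathcal P_{\alpha,\beta}}P\big(|\widehat\vartheta-\vartheta|\ge N^{-\rho-\alpha/d-\epsilon}\big)\ge1/2,\tag{3.1}$$
*where the infimum is over all estimators based on the observed data.*

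The rate $N^{-1/2}$ cannot be improved even with complete data. Theorem 2.1 and the case $\alpha=0$ of Theorem 3.1 therefore give the following.

**Corollary 3.1.** *For all $d\ge1$ and $\beta>1$,*
$$\inf_{\widetilde G}\sup_{\mathcal P_\beta}E\sup_y|\widetilde G(y)-G(y)|=N^{-\min(1/2,\rho)+o(1)}.$$
*The same exponent holds for $G$ at a fixed point and, in probability, for $\xi_q$ over $\mathcal P_\beta(q)$.*

The idea of the proof is as follows. The covariate has slightly more than $N$ atoms, and near an atom we bend a thin layer of quantile surfaces. Smoothness forces the bend to extend over many other atoms. Because the surfaces are tilted, few of those atoms meet the layer at the height $y=0$. The rest meet it at other heights, and they would reveal it if its slope were known. We hide the slope by randomizing it on a sequence of nested scales.

**Scales.** The hypothesis implies $1<\beta<d-1$, so $d\ge3$. Fix an integer $m$ with
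$$0<(d\beta+4)/(m-1)<\min(\epsilon,\ 1/2-\rho-\alpha/d).$$
For a large integer $K$ and $0\le i\le m$, define
$$\ell=K^{-md},\qquad h=1/\lceil\ell^{-(\beta+d-1)/d}\rceil,\qquad M=h^{-d},\qquad R_i=K^i\ell,\qquad L=R_m,$$
$$H_i=K^{i\beta}L^\beta,\qquad s_i=R_i^{\beta-1}/K,\qquad w=\ell^\beta/K^2,\qquad\tau=K^{-d\beta}.$$
Take the least $K\ge2$ with $M\ge KN$. Then $M\asymp KN$ and $K^{m-1}\le CN$. Direct calculation gives
$$M\ell^{\beta+d-1}\asymp1,\quad ML^d\ell^\beta\asymp1,\quad s_mh\asymp Kw,\quad MR_i^{d+2\beta}/H_i\asymp(R_i/L)^{d+\beta}.\tag{3.2}$$
Also $h/\ell\to0$ and $H_m=\ell^{\beta(d-2)/d}\to0$. Fix an integer $J$ such that $M^4K^{-J}\to0$. Constants may depend on $m$ and $J$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-1/2,1/2]$, with compact support in $(-1,1)$. For a vector, $\chi$ denotes the product over coordinates. Let $\kappa$ be the $J$th derivative of a smooth function with compact support in $(-1,1)$, chosen so that $\kappa(0)=1$.

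**The covariate and the response probability.** Divide $[0,1]^d$ into cubes $D_1,\ldots,D_M$ of side $h$, with centers $x_k$. A point of $D_k$ is *central* if it is within $h/4$ of $x_k$ in the sup norm. Independently, draw $z_k$ uniformly from $D_k$, $g_k$ uniformly from $[1,2]$, and a fair sign $\pi_k$. Put
$$\eta_k(x)=K^{-1}h^\alpha\chi\{2(x-x_k)/h\},\qquad p(x)=1/\{2+\pi_k\eta_k(x)\}\quad\text{on }D_k .$$
Then (4) holds for large $K$. Let $X=z_k$ with probability proportional to $f_k=g_k/p(z_k)$.

Let $\psi$ be a polynomial, bounded by 1 on $[1,2]$, such that
$$E[g_k\psi(g_k)]=c_1>0,\qquad E[g_k^r\psi(g_k)]=0\quad(2\le r\le2J).\tag{3.3}$$
A multiple of the residual of $g$ after projection on $g^2,\ldots,g^{2J}$ will do. Set $\lambda_k=\pi_k\psi(g_k)$.

A *plate* is the part of a cube of side $2\ell$ that lies between two parallel hyperplanes at distance $\ell^\beta$. Let $\mathcal G_1$ be the event that no plate contains more than $K$ atoms. Discretizing positions and directions gives $K^C$ fixed sets of volume at most $C/M$ such that every plate meeting $[0,1]^d$ lies in one of them. The number of atoms in such a set is a sum of independent indicators with bounded mean, so it exceeds $K$ with probability at most $Ce^{-K}$. Hence $P(\mathcal G_1)\to1$.

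**Boxes.** Put $v_0(x)=q+\gamma(x_{(d)}-1/2)$, where $x_{(d)}$ is the last coordinate. We work with $V=Y+v_0(X)$. A *box of level $i$* is a set
$$B=\{(x,v):|x-x_B|_\infty<R_i,\ |v-v_B|<H_i\}.$$
Its *base* is its projection on $x$, and its *core* is the concentric box of half the dimensions.

Take disjoint bases of level $m$ covering at least half of $[0,1]^d$, and stack boxes of level $m$ periodically over each. For $i=m,\ldots,1$, fill at least half of the core of each level $i$ box with disjoint boxes of level $i-1$, its *children*, always in the same pattern. We write $T$ for a box of level $m$ and $A$ for one of level 0.

Call $x$ *active* if it is central and $(x,v_0(x))$ lies in the core of some $A$. These cores occupy a fixed fraction of the volume, and $h/\ell\to0$. By Fubini's theorem, we can shift the whole system in $v$ so that the active set has measure at least $c$. Retain only the boxes $T$ that meet the surface $v=v_0(x)$, together with their descendants. There are at most $CM$ such $T$, and they lie in $0<v<1$. Write $k\in B$ if $z_k$ is active and $(z_k,v_0(z_k))\in B$.

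**The conditional law.** For each box $B$ of level $i\ge1$, draw $\theta_B$ from a fixed smooth symmetric density supported in the unit ball of $\mathbb R^d$, and put
$$\zeta_B(x,v)=s_i\,\theta_B^{\top}(x-x_B)\,\chi\Big(\frac{x-x_B}{R_i}\Big)\chi\Big(\frac{v-v_B}{H_i}\Big).$$
For any box $B$, let $b_B$ be the sum of the vectors $s_{i'}\theta_{B'}$ over its strict ancestors $B'$, where $i'$ is the level of $B'$. On $B$, the functions $\zeta_{B'}$ of these ancestors sum to $b_B^\top x$ plus a constant. For $k\in A$ define the *layer*
$$\phi_k(x,v)=w\lambda_k\,\chi\Big(\frac{x-x_A}{\ell}\Big)\,\kappa\Big(\frac{v-v_0(z_k)+b_A^\top(x-z_k)}{w}\Big).$$

Let $t$ be a random variable in $[-1,1]$ with
$$Et>0,\qquad Et^r=0\quad(r\text{ odd},\ 3\le r\le J).\tag{3.4}$$
One may take the density $(1+\psi_1)/2$, with $\psi_1$ an odd polynomial obtained by projection as above. Under the prior $\mathbb P_+$, the variables $t_T$ are independent copies of $t$. Under $\mathbb P_-$, they are independent copies of $-t$. All the draws $z_k,g_k,\pi_k,\theta_B,t_T$ are independent. On $\mathcal G_1$, the conditional distribution function of $V$ is
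$$U(x,v)=v+\sum_B\zeta_B(x,v)+\tau\sum_Tt_T\sum_{k\in T}\phi_k(x,v),\qquad0\le v\le1.\tag{3.5}$$
Off $\mathcal G_1$, set $U(x,v)=v$.

Since $|b_A|\le CL^{\beta-1}/K$, each layer has compact support in its box $A$ and lies in $Z=\{|v-v_0(x)|\le3\ell\}$. The atoms whose layers contain a given point lie in one plate. Thus on $\mathcal G_1$ at most $K$ layers overlap, and $S_k=\partial_v\phi_k$ satisfies
$$\sum_k|S_k|\le CK\,I_Z,\qquad\int|S_k(x,v)|dv\le Cw.\tag{3.6}$$
Each $\partial_v\zeta_B$ is $O(1/K)$ and vanishes on the core of $B$. Consequently, at any point at most one of the functions $\partial_v\zeta_B$ is nonzero, and all of them vanish on the level 0 boxes.

Theorem 3.1 follows from the next three lemmas.

**Lemma 3.1.** *For large $K$, the law (3.5) satisfies Conditions* (2), (3) *and* (5).

**Proof.** We have $\partial_vU=1+O(1/K)$, which gives (2) and (5).

Fix $u$, and regard the layers as the terms of level 0. Let $V_i(x)$ be the solution $v$ of $U(x,v)=u$ when only the terms of level at least $i$ are kept. Then $V_{m+1}=u$ and $Q(x,u)=V_0(x)-v_0(x)$. We claim that the derivatives of order $r\le\lceil\beta\rceil$ of $e=V_i-V_{i+1}$ are bounded by $CR_i^{\beta-r}/K$.

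If $(x,V_{i+1}(x))$ is in no level $i$ box, then $e$ vanishes near $x$. Suppose instead that it lies in such a box $B$. The level $i$ terms vanish at the top and bottom of $B$, so by monotonicity $(x,V_i(x))\in B$ as well. Near $x$, the function $V_{i+1}$ is affine with gradient $-b_B$.

For $i\ge1$, $e$ solves
$$e+\zeta_B(x,V_{i+1}(x)+e)=0.$$
Measure $x$ in units of $R_i$ and $e$ in units of $R_i^\beta/K$. Since $|b_B|R_i\le CH_i$ and $R_i^\beta\le H_i$, the equation becomes $\bar e+\Phi(\bar x,\bar e)=0$, where the derivatives of $\Phi$ are bounded and $\partial_{\bar e}\Phi=O(1/K)$. Implicit differentiation bounds the derivatives of $\bar e$, as claimed.

For $i=0$, use the units $\ell$ and $w$. Because $V_1(x)+b_A^\top x$ is locally constant, the equation is
$$\bar e+\tau t_T\chi(\bar x)\sum_{k\in A}\lambda_k\kappa(\bar e+\text{const}_k)=0.$$
The derivatives of the second term are $O(\tau K)=o(1)$, and the claim follows in the same way.

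Interpolation between the orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ now gives $|V_i-V_{i+1}|_\beta\le C/K$. Hence $|Q(\cdot,u)|_\beta\le\gamma+C/K\le C_0$.

**Lemma 3.2.** *Put $\Gamma=\tau wh^\alpha/K$. With $\mathbb P_\pm$-probability tending to one, the law belongs to $\mathcal P_{\alpha,\beta}$ and*
$$\pm\{G(0)-q\}\ge c\Gamma,\qquad\mp\xi_q\ge c\Gamma.$$
*Moreover, $N^{\rho+\alpha/d+\epsilon}\,\Gamma\to\infty$.*

**Proof.** By (3.2),
$$\Gamma\asymp K^{-d\beta-3}M^{-\rho-\alpha/d}\ge cK^{-d\beta-4}N^{-\rho-\alpha/d}.$$
The choice of $m$ gives the last assertion, and also $M^{1/2}\Gamma\to\infty$. Next,
$$G(0)-q=\sum_kf_k\{U(z_k,v_0(z_k))-q\}\Big/\sum_kf_k,\qquad \sum_kf_k\asymp M.$$

Condition on atoms satisfying $\mathcal G_1$, and on all $\theta_B$ and $t_T$. A layer is nonzero at no more than $K$ of the points $(z_k,v_0(z_k))$. Changing one pair $(g_k,\pi_k)$ therefore changes the numerator by at most $C$. By the Efron–Stein inequality, its conditional variance is $O(M)$.

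We have $Ef_k=3$, $Ef_k\lambda_l=0$ for $l\ne k$, and $Ef_k\lambda_k=c_1h^\alpha/K$ for active $z_k$. The conditional mean of the numerator is thus
$$3\sum_k\{v_0(z_k)-q\}+3\sum_B\sum_k\zeta_B(z_k,v_0(z_k))+c_1\Gamma\sum_Tt_T\,\#\{k\in T\}.$$

The first sum is $O_P(M^{1/2})$. Given the atoms, the second is a sum over $B$ of independent centered terms. A base of level $i$ contains at most $CMR_i^d$ atoms, and each point lies in at most one box of each level. By the Cauchy–Schwarz inequality and (3.2), the variance of the second sum is at most $C\sum_iM^2R_i^{d+2\beta}\le CM$.

With probability tending to one, at least $cM$ atoms are active, and each $T$ has $o(M)$ of them. By the law of large numbers, the last term then has the sign of the prior and is of order $M\Gamma$. It dominates the other terms.

This proves the assertion about $G(0)$, and shows that $G(0)-q=o_P(1)$. The density of $G$ is at most $3/2$ everywhere and at least $1/2$ on $|y|<\gamma/2$. The remaining assertions follow.

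We now replace the sample by a Poisson sample of mean size $\sum_kf_k/K$. At $z_k$ it has $n_k$ respondents and $n_k^*$ nonrespondents. Given the parameters, these counts are independent Poisson variables with means $g_k/K$ and $g_k\{1+\pi_k\eta_k(z_k)\}/K$. We also reveal all the atoms to the statistician.

**Lemma 3.3.** *The total variation distance between the laws of these data under $\mathbb P_+$ and $\mathbb P_-$ tends to zero.*

The proof is given in the Appendix.

**Proof of Theorem 3.1.** The Poisson sample has mean size at least $3N/2$, so it contains at least $N$ observations with probability tending to one. Apply $\widehat\vartheta$ to $N$ of them, chosen at random. Suppose that the supremum in (3.1) equals $\omega$. Use the sign of $\widehat\vartheta-q$ (for $G(0)$), or of $-\widehat\vartheta$ (for $\xi_q$), to choose between $\mathbb P_+$ and $\mathbb P_-$. By Lemma 3.2, both error probabilities are at most $\omega+o(1)$. By Lemma 3.3, their sum is at least $1-o(1)$. The proof is complete.

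**Remark 3.1.** A small amount of smoothness in $y$ does not restore the parametric rate. Let $0<\sigma\le1/(d-1)$, and replace $\tau$ by $K^{-d\beta}w^\sigma$. On their supports, the conditional densities then have $\sigma$-Hölder constants at most
$$C\tau Kw^{-\sigma}+CK^{-m\beta-1}H_0^{-\sigma}=o(1).$$
Every bound in the Appendix remains valid for a smaller $\tau$. For large $m$ we obtain (3.1) in this subclass with $(1+\sigma)\rho$ in place of $\rho$, provided that $(1+\sigma)\rho+\alpha/d<1/2$.

**Remark 3.2.** Regard $\delta$ as a treatment indicator, and let the untreated response have a known law independent of all else. Theorem 3.1 then gives the same lower bound for quantile treatment effects under unconfoundedness. If $p$ is also bounded away from one and both arms satisfy the conditions of Section 2, the upper bounds apply to each arm.

## 4. Covariates with a Bounded Density

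The covariate in Section 3 is discrete. A one-scale version of the construction shows that the threshold exceeds $d/2$ for continuous covariates too. Put
$$\rho^*=\frac{\beta(2\beta+d-1)}{(\beta+d)(\beta+d-1)}.$$
Then $\rho^*<1/2$ exactly when $3\beta^2-\beta<d^2-d$. For every $d\ge3$, this range includes values $\beta>d/2$.

**Theorem 4.1.** *Let $\beta>1$ and $\rho^*<1/2$. Then* (3.1) *holds with $\alpha=0$ and $\rho^*$ in place of $\rho$, when the supremum is restricted to laws under which $X$ has a Lebesgue density between $1/2$ and $3/2$ on $[0,1]^d$.*

**Proof.** We redefine the scales. Let $K=N^{\epsilon/9}$, $M=KN$, and
$$L=M^{-1/(\beta+d)},\quad\ell=M^{-\rho^*/\beta},\quad h=\ell^\beta L^{1-\beta},\quad s=L^{\beta-1}/K,\quad w=sh/K^2.$$
Then $h\ll\ell\ll L$ and $M\ell^{d-1}h=1$. Fix $J\ge2$ with $MK^{-J}\to0$, and take $\chi$, $\kappa$ and $t_T$ as before.

Use boxes $T=\{|x-x_T|_\infty<L,\ |y|<L^\beta\}$ whose disjoint bases cover at least half of $[0,1]^d$. Fill at least half of each cube $|x-x_T|_\infty<L/4$ with a rectangular grid of cells of half-sides $\ell,\ldots,\ell,h$ and centers $z_k$. The number of cells is of order $M$.

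On cell $k$, let $X$ have density $1+K^{-1}\kappa\{s(x-z_k)_{(d)}/w\}$, and let $p=p_k$, where the $p_k$ are independent and uniform on $[1/4,3/4]$. Elsewhere the density is 1 and $p=1/2$. Let $\lambda_k\in[-1,1]$ be a fixed polynomial in $p_k$ with $E\lambda_k>0$ and $E\lambda_kp_k^r=0$ for $1\le r\le J$. Let the $\theta_T$ be independent scalars with a smooth density supported in $[-1,1]$. For $-q\le y\le1-q$, put
$$\begin{aligned}G(y|x)=q+y&+\sum_T\Big\{\frac{\theta_Ty}{K}+s(x-x_T)_{(d)}\Big\}\chi\Big(\frac{x-x_T}{L}\Big)\chi\Big(\frac{y}{L^\beta}\Big)\\&+\frac wK\sum_Tt_T\sum_{k\in T}\lambda_k\,\chi\Big(\frac{x-z_k}{\ell}\Big)\kappa\Big(\frac{(1+\theta_T/K)y+s(x-z_k)_{(d)}}{w}\Big).\end{aligned}$$

The layers have disjoint supports in the cores of the boxes, and $\partial_yG(y|x)=1+O(1/K)$. On a core, the first line is a constant plus $(1+\theta_T/K)y+sx_{(d)}$, which is also the variable inside $\kappa$. The proof of Lemma 3.1, with the units $(L,L^\beta/K)$ and $(\ell,w)$, therefore gives (2), (3) and (5).

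The first sum contributes nothing to $G(0)$, because $\chi$ is even and $\kappa$ is orthogonal to affine functions. At $y=0$, layer $k$ is supported in cell $k$. Integration gives
$$G(0)-q=c\,\ell^\beta K^{-7}M^{-1}\sum_Tt_T\sum_{k\in T}\lambda_k .$$
The conclusions of Lemma 3.2 follow, with $\Gamma=\ell^\beta K^{-7}\gg N^{-\rho^*-\epsilon}$.

It remains to compare the two mixtures. Condition on all $(X_j,\delta_j)$, on which complete pairs fall in each box, and on the observed responses outside the boxes. These data have the same law under both priors and carry no information about $\theta_T$ or $t_T$. Given them, the $p_k$ remain independent, and so do the observations in different boxes.

With probability $1-O(MK^{-J})$, each cell contains at most $J$ covariates and each box contains at most $J$ complete pairs. On this event, $\lambda_k$ has conditional mean zero whenever cell $k$ contains a respondent. Indeed, the likelihood of $p_k$ is then a polynomial of degree at most $J$ with no constant term.

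Relative to the uniform law, the density of the responses in $T$ is a polynomial of degree at most $J$ in $t_T$. By (3.4), the two mixtures differ only through its linear coefficient. That coefficient is a sum over respondents $j$ and layers $k$.

If $X_j$ lies in cell $k$, the term has conditional mean zero. Otherwise it vanishes unless $|(X_j-z_k)_{(d)}|\ge h$ and $|Y_j|\ge sh/4$. In that case it is the product of $\kappa'\{\text{const}+\theta_TY_j/(Kw)\}$ and a polynomial in $\theta_T$ of bounded degree with bounded coefficients. Since $|Y_j|/(Kw)\ge K/4$, integrating by parts $J$ times shows that its mean is $O(K^{-J})$.

The total variation distance is therefore $O(MK^{-J})$, and the testing argument of Section 3 completes the proof.

We do not know the exact exponent for covariates with a bounded density, or for $\alpha>0$. At $\beta=d-1$, the upper and lower bounds for $\mathcal P_\beta$ differ by a logarithmic factor.

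## Appendix: Proof of Lemma 3.3

**Step 1. Reduction to one box.** The design $\mathcal D=(z_k,n_k,n_k^*)_{k\le M}$ has the same law under both priors. Let $\mathcal G$ be the event that $\mathcal G_1$ holds and that $n_k+n_k^*\le J$ for all $k$. Then $P(\mathcal G)\to1$. Given $\mathcal D$, the variables $\lambda_k,\theta_B,t_T$ are independent, and the last two kinds keep their prior laws. We claim that on $\mathcal G$,
$$|E(\lambda_k|\mathcal D)|\le CK^{-J}\quad\text{if }n_k\ge1.\tag{A.1}$$

Write $\eta=\eta_k(z_k)$, and suppose that the counts are $(n,n^*)$. The denominator in Bayes' formula is at least $cK^{-J}$. Expanding the Poisson exponential shows that the numerator is
$$\sum_{r\ge0}\frac{(-1)^rK^{-(n+n^*+r)}}{n!\,n^*!\,r!}\,E[\psi(g_k)g_k^{n+n^*+r}]\;E[\pi_k(1+\pi_k\eta)^{n^*}(2+\pi_k\eta)^r].$$
If $n+n^*+r=1$, then $n^*=r=0$ and the last factor vanishes. The terms with $2\le n+n^*+r\le2J$ vanish by (3.3). The rest sum to $O(K^{-2J-1})$, which proves (A.1).

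Let $j$ index the respondents. For a fixed $T$, put $F=\sum_{B\subseteq T}\partial_v\zeta_B$ and $S=\sum_{k\in T}S_k$. Define a function of $(v_j)$ by
$$\Lambda(t)=E\Big[\prod_j\{1+F(X_j,v_j)+\tau tS(X_j,v_j)\}\ \Big|\ \mathcal D\Big]=\sum_rt^r\Lambda_r .$$
Let $\Lambda_T^\pm$ be the average of $\Lambda(t_T)$ under $\mathbb P_\pm$. The boxes $T$ are disjoint, so on $\mathcal G$ the conditional density of $(V_j)$ is $\prod_T\Lambda_T^\pm$.

Under the uniform law of $(v_j)$, condition on which box $T$, if any, contains each $(X_j,v_j)$. The factors belonging to different boxes are then independent and nonnegative, with mean one. Replacing them one at a time gives
$$\Big\|\prod_T\Lambda_T^+-\prod_T\Lambda_T^-\Big\|_1\le\sum_T\|\Lambda_T^+-\Lambda_T^-\|_2 .\tag{A.2}$$

Let a tilde denote a second copy of $(\theta,\lambda)$, conditionally independent given $\mathcal D$. Put
$$\Theta(x)=\int F\widetilde F\,dv,\qquad\Omega(x)=\int S\widetilde S\,dv.$$
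Both $F$ and $S$ integrate to zero in $v$, and $F\widetilde S=\widetilde FS=0$. Hence
$$\langle\Lambda(t),\Lambda(t')\rangle=E\Big[\prod_j\{1+\Theta(X_j)+\tau^2tt'\Omega(X_j)\}\ \Big|\ \mathcal D\Big].\tag{A.3}$$
This depends only on $tt'$, so the $\Lambda_r$ are orthogonal. By (3.4),
$$\|\Lambda_T^+-\Lambda_T^-\|_2^2\le4\|\Lambda_1\|_2^2+4\sum_{r>J}\|\Lambda_r\|_2^2\le4\|\Lambda_1\|_2^2+4K^{-2J}\|\Lambda(K)\|_2^2.$$

We shall prove, uniformly in $T$, that
$$\|\Lambda_1\|_2^2\le CM^2K^{-J}\ \text{ on }\mathcal G,\qquad E\big[I_{\mathcal G}\|\Lambda(K)\|_2^2\big]\le C.\tag{A.4}$$
The expectation of (A.2) over $\mathcal G$ is then $O(M^2K^{-J/2})=o(1)$, which proves the lemma.

**Step 2. The random slopes.** We have $\Theta(x)=\sum_B\theta_B^\top\Sigma_B(x)\widetilde\theta_B$. For $B$ of level $i$, the nonrandom matrix $\Sigma_B(x)$ vanishes off the base of $B$ and has norm at most $CR_i^{2\beta}/H_i$. On $\mathcal G$ that base contains at most $CMR_i^d$ respondents. By (3.2),
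$$\sum_j\|\Sigma_B(X_j)\|\le C(R_i/L)^{d+\beta}.\tag{A.5}$$

The box $T$ contains at most $(L/R_i)^{d+\beta}$ boxes of level $i$. So the squares of the bounds (A.5) have a bounded sum over $B\subseteq T$. The terms for different $B$ are independent and centered. By Hoeffding's lemma, for any set $\mathcal J$ of respondents,
$$E\Big[\exp\Big\{3\sum_{j\in\mathcal J}\Theta(X_j)\Big\}\ \Big|\ \mathcal D\Big]\le C\quad\text{on }\mathcal G.\tag{A.6}$$

**Step 3. The linear term.** Let $\Pi_j=\prod_{j'\ne j}\{1+\Theta(X_{j'})\}$. Each factor is at least $1/2$, and $E(\Pi_j|\mathcal D)\le C$ by (A.6). From (A.3),
$$\|\Lambda_1\|_2^2=\tau^2\sum_j\sum_{k\in T}\int_0^1E[\Pi_jS_k(X_j,v)\widetilde S(X_j,v)\,|\,\mathcal D]\,dv.$$
If $X_j=z_k$, the factor $\lambda_k$ is independent of the rest. By (A.1) and (3.6), the term is $O(K^{1-J})$.

If $X_j\ne z_k$, then $|X_j-z_k|\ge h/4$, because $z_k$ is central. Fix every variable except $\theta_T$. Then $S_k(X_j,v)$ is a bounded multiple of $\kappa'(\text{const}+e^\top\theta_T)$, where
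$$e=s_m(X_j-z_k)/w,\qquad|e|\ge cK$$
by (3.2). The factors of $\Pi_j$ are affine in $\theta_T$, and by (A.5) the norms of their gradients have a bounded sum. Hence $\Pi_j$ and its derivatives up to order $J$ are bounded on the unit ball by $C\min_{|\theta_T|\le1}\Pi_j$.

Integrate by parts $J$ times in the direction $e$, against the smooth density of $\theta_T$. This gains a factor $CK^{-J}$, so the term is again $O(K^{1-J})$. There are at most $JM^2$ terms and $\tau^2K\le1$. The first bound in (A.4) follows.

**Step 4. Splitting the second moment.** Put $\nu=\tau^2K^2$ and $\varrho=K^{-d(\beta-1)}$, and note that
$$\nu K^2/\varrho\to0.\tag{A.7}$$
On $\mathcal G$, the factors in (A.3) are positive at $t=t'=K$. Their product is therefore at most $\exp\sum_j\{\Theta(X_j)+\nu\Omega(X_j)\}$.

The count $n_k$ is independent of $z_k$. Put $\bar n=E\min(n_k,J)\le1$ and
$$\mathcal L_kf=\min(n_k,J)f(z_k)-\bar nM\int_{D_k}f .$$
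For fixed $f$, this variable is centered and bounded by $C\sup_{D_k}|f|$. On $\mathcal G$,
$$\sum_j\Omega(X_j)=\bar nM\int\Omega\,dx+\sum_k\mathcal L_k\Omega.$$
By Hölder's inequality and (A.6), the second bound in (A.4) will follow from
$$E\Big[I_{\mathcal G_1}\exp\Big\{3\nu M\Big|\int\Omega\,dx\Big|\Big\}\Big]\le C,\qquad E\Big[I_{\mathcal G_1}\exp\Big\{3\nu\sum_k\mathcal L_k\Omega\Big\}\Big]\le C.\tag{A.8}$$

**Step 5. The first bound in (A.8).** Call a box $B$ of level $i$ *aligned* if $|b_B-\widetilde b_B|\le3s_i$. We have $\int\Omega\,dx=\sum_A\iint_AS\widetilde S$.

Write $\chi_A(x)=\chi\{(x-x_A)/\ell\}$. The part of $S$ in $A$ has the form $\chi_A(x)\Xi(v+b_A^\top x)$. On $\mathcal G_1$, we have $\int|\Xi|\le CKH_0$, and $\Xi$ has a $J$-fold antiderivative bounded by $CKw^J$. A change of variable gives
$$\iint_AS\widetilde S=\int\Xi(r)\int\chi_A^2(x)\,\widetilde\Xi\{r+(\widetilde b_A-b_A)^\top x\}\,dx\,dr .$$

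If $A$ is not aligned, then $|b_A-\widetilde b_A|>3Kw/\ell$. Integrating by parts $J$ times in $x$ bounds the display by $CK^{2-J}\mathrm{vol}(A)$. Such boxes contribute $o(1)$ in total to the exponent in (A.8).

If $A$ is aligned, (3.6) bounds its contribution to the exponent by $\mu(A)$, where for any box
$$\mu(B)=C_1\nu K^2M\,\mathrm{vol}(B\cap Z).$$
Let $\mathcal Y_B$ be the sum of $\mu(A)$ over the aligned $A\subseteq B$. We must bound $E\exp(\mathcal Y_T)$.

We first show that, for $B$ of level $i$,
$$\varrho^iM\,\mathrm{vol}(B\cap Z)\le C\varrho^iM\ell R_i^{d-1}\min(R_i,H_i)\le C.\tag{A.9}$$
The first inequality holds because $Z$ has width $O(\ell)$ in both the $v$ and the $x_{(d)}$ directions. For the second, if $\beta\le2$ then
$$\varrho^iM\ell R_i^d\asymp K^{-(m-i)d(2-\beta)}\le1.$$
If $\beta>2$, then $\varrho^iM\ell R_i^{d-1}H_i$ is of order $K$ to the power
$$-md+(m+i)\beta+i(d-1)-id(\beta-1).$$
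This power is affine in $i$. It equals $m(\beta-d)<0$ at $i=0$, and $m\{d-1-(d-2)\beta\}\le0$ at $i=m$. Thus (A.9) holds. Together with (A.7), it shows that $\varrho^{i-1}\mu(B)\to0$ uniformly.

All children of a box $B$ of level $i\ge1$ have the same slope difference, namely
$$b_B-\widetilde b_B+s_i(\theta_B-\widetilde\theta_B).$$
If $B$ is not aligned, this vector has length greater than $s_i\ge3s_{i-1}$. Then no descendant of $B$ is aligned, and $\mathcal Y_B=0$. In any case, given the variables of the strict ancestors of $B$, its children are aligned with probability at most $C(s_{i-1}/s_i)^d=C_2\varrho/2$.

We now prove by induction on $i$ that
$$E[\exp(\mathcal Y_B)\,|\,\text{variables of the strict ancestors}]\le\exp\{(C_2\varrho)^i\mu(B)\}.$$
This is clear for $i=0$. For $i\ge1$, the variables $\mathcal Y_{B'}$ of the children are independent once $\theta_B$ and $\widetilde\theta_B$ are also given, and $\sum_{B'}\mu(B')\le\mu(B)$. The conditional expectation is therefore at most
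$$1+\tfrac12C_2\varrho\big[\exp\{(C_2\varrho)^{i-1}\mu(B)\}-1\big]\le1+(C_2\varrho)^i\mu(B).$$
Here we used $e^x-1\le2x$ on $[0,1]$ and $\varrho^{i-1}\mu(B)\to0$. Taking $B=T$ proves the first bound in (A.8).

**Step 6. The second bound in (A.8).** Condition on all $\theta_B$ and $\widetilde\theta_B$. The vectors
$$\omega_k=(z_k,n_k,n_k^*,\lambda_k,\widetilde\lambda_k),\qquad k\le M,$$
are independent. Write $\Omega=\sum_{l,l'}\Omega_{ll'}$, where $\Omega_{ll'}=\int S_l\widetilde S_{l'}dv$ if $l,l'\in T$, and $\Omega_{ll'}=0$ otherwise. The function $\Omega_{ll'}$ depends only on $\omega_l$ and $\omega_{l'}$. It vanishes off the base of $T$, which meets at most $CML^d$ cubes $D_k$.

By (3.6) and (3.2), on $\mathcal G_1$ the terms $\mathcal L_k\Omega_{ll'}$ with $k\in\{l,l'\}$ sum to at most $CML^dKw\le C$.

For the other terms, let $\mathcal I$ be a random set containing each index independently with probability $1/2$. Put
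$$f_{\mathcal I}=4\sum_{l\notin\mathcal I}\Omega_{ll}+8\sum_{l,l'\notin\mathcal I,\ l\ne l'}\Omega_{ll'}.$$
Then
$$\sum_{k}\ \sum_{l,l'\ne k}\mathcal L_k\Omega_{ll'}=E_{\mathcal I}\sum_{k\in\mathcal I}\mathcal L_kf_{\mathcal I}.$$
By Jensen's inequality, it suffices to bound the exponential moment for each fixed $\mathcal I$.

Enlarge $\mathcal G_1$ to the event that no plate contains more than $K$ of the atoms indexed outside $\mathcal I$. This event and $f_{\mathcal I}$ depend only on $(\omega_l)_{l\notin\mathcal I}$. On this event,
$$|f_{\mathcal I}|\le CK^2\min(\ell,H_m).$$
Given $(\omega_l)_{l\notin\mathcal I}$, the variables $\mathcal L_kf_{\mathcal I}$, $k\in\mathcal I$, are independent and centered. Hoeffding's lemma bounds the exponential moment by
$$\exp\{C\nu^2K^4ML^d\min(\ell,H_m)^2\}.$$

If $\beta\le2$, then $\ell^2\le\ell^\beta$. If $\beta>2$, then $d\ge4$ and $H_m^2=\ell^{2\beta(d-2)/d}\le\ell^\beta$. In both cases the exponent is bounded, by (3.2) and (A.7). This proves (A.8), and the proof of Lemma 3.3 is complete.
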